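\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\A{\mathbb A}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\cW{\mathcal W}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\dc{\delta_\Box}
\DeclareMathOperator{\tr}{tr}

\title{The Large Deviation Principle for $W$-random spectral measures at intermediate scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Large Deviation Principle (LDP) of Ghandehari and Medvedev for $W$-random spectral measures describes the eigenvalues of the associated integral operator that stay away from zero. We extend it to eigenvalues of order $\eps_n$, for every graphon $W$ and every scale $n^{-1/2}\ll\eps_n\ll1$. At the same speed $n^2/2$, we prove a joint LDP for the spectral measure and a rescaled measure recording these eigenvalues and the spatial densities of their eigenfunctions. The rate function is variational and does not depend on the scale. When only the absolute values of the small eigenvalues are retained, we compute it by a water-filling formula. The same formula governs the $o(n)$ largest singular values in the $\ell^2$ norm, across all intermediate scales at once. For Erd\H os--R\'enyi graphs and bipartite graphs of constant density, we also compute the rate function for the signed eigenvalues.
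\end{abstract}

\section{Introduction}

The $W$-random graphs of Lov\'asz and Szegedy \cite{LS} are a standard model of large inhomogeneous networks. Their spectra enter the stability analysis of coupled dynamical systems, principal component analysis, and signal processing on graphs.

We use the same version of the model as \cite{DM,GM}. Fix a graphon $W$, i.e., a symmetric measurable function $[0,1]^2\to[0,1]$, and cut the unit square into $n^2$ equal square cells. Join the vertices $1\le i<j\le n$, independently of all other pairs, with probability equal to the mean of $W$ over the $(i,j)$th cell. The random graphon $W^n$ equals $1$ on the cells corresponding to edges and $0$ elsewhere. The nonzero eigenvalues $\lambda_j^n$ of the operator
\[
(K_{W^n}f)(x)=\int_0^1W^n(x,y)f(y)\,dy,\qquad f\in L^2[0,1],
\]
are those of the adjacency matrix divided by $n$. Let $f_j^n$ be corresponding orthonormal eigenfunctions.

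Almost surely, $W^n$ converges to $W$ in the cut norm, and hence the eigenvalues and eigenspaces converge \cite{Sze}. Deviations from this limit obey an LDP, proved by Chatterjee and Varadhan for constant $W$ \cite{CV11} and extended to inhomogeneous graphs in \cite{DS,Mar,DM}. Consequences for the eigenvalues were obtained in \cite{CV12,CHHS}. Ghandehari and Medvedev \cite{GM} included the eigenspaces, by proving an LDP for the projection-valued spectral measure of $K_{W^n}$ in the vague topology.

That topology does not resolve eigenvalues tending to zero. In a typical realization, the noise produces eigenvalues of size $O(n^{-1/2})$. We study the whole range in between,
\begin{equation}\label{scale}
\eps_n\to0,\qquad \sqrt n\,\eps_n\to\infty,
\end{equation}
through the measures
\begin{equation}\label{nun}
\nu_n(dx,dt)=\sum_j(\lambda_j^n)^2\,f_j^n(x)^2\,dx\;\delta_{\lambda_j^n/\eps_n}(dt).
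\end{equation}
A nonzero limit of $\nu_n$ means that on the order of $\eps_n^{-2}$ eigenvalues have size $\eps_n$. This can happen without any change of the graph limit, and its cost is again of order $n^2$.

Our main result, Theorem~\ref{thm.main}, is a joint LDP for the spectral measure and $\nu_n$, for every $W$ and every sequence satisfying \eqref{scale}. Its first marginal is the LDP of \cite{GM}, with a correction of the rate function that is needed for some degenerate $W$ (Remark~\ref{rem.lsc}). The joint rate function is given by a variational formula. It becomes explicit if we keep only the absolute values of the small eigenvalues (Theorem~\ref{thm.water}). If the graph limit is $V$ and the limit of $\nu_n$ has mass $m$, the cost in addition to that of $V$ is
\[
\int\big(h(V)-h(\vartheta)\big)_+,\qquad\text{where}\qquad\int\big(V(1-V)-\vartheta(1-\vartheta)\big)_+=m,
\]
and $h$ is the binary entropy. The same expression describes the $o(n)$ largest singular values, however they are distributed among the scales (Theorem~\ref{thm.all}).

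The closest earlier results in this range concern homogeneous matrices and slower speeds. Neeman, Radin, and Sadun \cite{NRS} proved an LDP at speed $n^2\eps_n^2$ for a fixed number of singular values of order $\eps_n$, for centered i.i.d.\ sub-Gaussian entries. Husson and Ko \cite{HK} treated $o(n/\log n)$ extreme eigenvalues of sharp sub-Gaussian Wigner matrices, at the scale $n^{-1/2}$ in our normalization. In both cases the cost is additive over the eigenvalues. In our regime the eigenvalues carry a positive share of the Hilbert--Schmidt norm, so the cost is nonlinear and depends on the graph limit.

The Contraction Principle does not give our result from the LDP for graphons, because $\nu_n$ is not determined by the graph limit. We first reduce probabilities to an entropy minimization problem, following the covering and convexity method of Cook and Dembo \cite{CD}. The main task is then to show that this problem has a limit that is the same for all scales. For this we rearrange the entries of a graphon along the lines of a finite affine plane. The rearrangement keeps the entropy and shrinks the small eigenvalues by a prescribed factor. It is related to the construction of Steiner tight frames \cite{FMT}.

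Section~\ref{sec.spaces} introduces the spaces. In Section~\ref{sec.cont} we prove continuity estimates and the change of scale. Section~\ref{sec.ldp} contains the LDP and the computation of its rate function. In Section~\ref{sec.ex} we treat signed eigenvalues of Erd\H os--R\'enyi and bipartite graphs, and in Section~\ref{sec.disc} we discuss the results.

\section{Graphons, kernels, and rescaled spectral measures}\label{sec.spaces}

\subsection{Basic spaces}

A \emph{kernel} is a real symmetric function $Q\in L^2([0,1]^2)$. We identify it with the operator $K_Q$. Its singular values, i.e., the absolute values of its eigenvalues, are $\sigma_1(Q)\ge\sigma_2(Q)\ge\cdots$. The Schatten norm $\|Q\|_{(p)}$ is the $\ell^p$ norm of $\sigma(Q)=(\sigma_j(Q))_j$, so that $\|Q\|_{(2)}=\|Q\|_2$. We use Mirsky's inequality \cite{Bha}
\begin{equation}\label{mirsky}
\|\sigma(Q)-\sigma(Q')\|_{\ell^p}\le\|Q-Q'\|_{(p)},\qquad 1\le p\le\infty.
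\end{equation}

Let $\cW_0$ be the set of graphons and $S$ the set of measure-preserving bijections of $[0,1]$. For $\phi\in S$ put $Q^\phi(x,y)=Q(\phi(x),\phi(y))$. The cut norm and the cut distance are
\[
\|Q\|_\Box=\sup_{|f|,|g|\le1}|\langle f,Qg\rangle|,\qquad \dc(Q,Q')=\inf_{\phi\in S}\|Q-(Q')^\phi\|_\Box .
\]
Identifying graphons at distance zero yields a compact metric space $\widehat\cW_0$ \cite[Theorem 9.23]{Lov}. Writing $\tr Q^4$ as an integral over $4$-cycles, one sees that
\begin{equation}\label{cut}
\|Q\|_\Box\le\|Q\|_{(\infty)},\qquad\text{and}\qquad\|Q\|_{(\infty)}^4\le\|Q\|_\Box\quad\text{if }|Q|\le1.
\end{equation}

Partitions $\cP$ of $[0,1]$ are finite, with classes of positive measure. A \emph{block} is a product of two classes. If $\Pi$ is the orthogonal projection onto the functions constant on the classes, then $\Pi Q\Pi$ is obtained by averaging $Q$ over the blocks.

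For $a,b\in[0,1]$ let $h(a)=-a\log a-(1-a)\log(1-a)$ and
\[
R(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\in[0,\infty],\qquad \Upsilon(Q,W)=\int_{[0,1]^2}R(Q,W).
\]
The function $R(a,b)+h(a)$ is affine in $a$. Thus, if a graphon $W'$ is constant on the blocks and $U=\Pi Q\Pi$, then
\begin{equation}\label{pyth}
\Upsilon(Q,W')=\Upsilon(U,W')+\int\big(h(U)-h(Q)\big)\ge\Upsilon(U,W').
\end{equation}

\subsection{Vague convergence}

Let $P_Q$ be the projection-valued spectral measure of $Q\in\cW_0$. As in \cite{GM}, $\widehat\cM$ is the space of classes $\widehat P_Q$, where graphons at cut distance zero are identified. Convergence $\widehat P_{Q_k}\to\widehat P_Q$ means that, for some representatives and relabelings, the integrals of every $f\in C_c(\R)$ converge in the operator norm. By \cite[Theorem 3.2]{GM}, it follows from $\dc(Q_k,Q)\to0$. The converse is seen from \eqref{cut} by taking $f(t)=t$ on $[-1,1]$. We therefore metrize $\widehat\cM$ by $\dc$.

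Put $\dot\R=\R\setminus\{0\}$. For a kernel $Q$ with nonzero eigenvalues $\lambda_j$ and orthonormal eigenfunctions $f_j$, and for $s>0$, define a measure on $[0,1]\times\dot\R$ by
\[
\nu_s(Q)=\sum_j\lambda_j^2\,f_j(x)^2dx\otimes\delta_{\lambda_j/s}.
\]
It does not depend on the choice of the $f_j$, and its mass is $\|Q\|_2^2$. Its second marginal is denoted by $\mu_s(Q)$. The mass of a measure $\mu$ is written $\|\mu\|$.

Let $\cN$ be the space of measures on $[0,1]\times\dot\R$ of mass at most $1$, with the vague topology. It is compact. Choose $\varphi_i\in C[0,1]$ and $g_i\in C_c^\infty(\dot\R)$ such that the products $\varphi_i\otimes g_i$ span a dense subspace of $C_0([0,1]\times\dot\R)$. On measures of bounded mass, vague convergence is metrized by
\[
\rho(\nu,\nu')=\sum_{i\ge1}2^{-i}\min\Big\{1,\Big|\int\varphi_i\otimes g_i\,d(\nu-\nu')\Big|\Big\}.
\]
Our state variable is $Z_s(Q)=(\widehat P_Q,\nu_s(Q))\in\widehat\cM\times\cN$. We compare kernels at scale $s$ using the pseudometric
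\[
d_s(Q,Q')=\dc(Q,Q')+\rho\big(\nu_s(Q),\nu_s(Q')\big)+\Big(\sum_{j\le s^{-2}}\big(\sigma_j(Q)-\sigma_j(Q')\big)^2\Big)^{1/2}.
\]

\section{Continuous dependence and change of scale}\label{sec.cont}

From now on $W\in\cW_0$ is fixed. For $z\in\widehat\cM\times\cN$ define
\begin{equation}\label{J}
J(z)=\inf\Big\{\liminf_{k\to\infty}\Upsilon(Q_k,W):\ Q_k\in\cW_0,\ s_k\downarrow0,\ Z_{s_k}(Q_k)\to z\Big\}.
\end{equation}
A diagonal argument shows that $J$ is lower semicontinuous and that the infimum is attained when finite. In \eqref{J} the scales may be chosen freely. The next theorem says that they can also be prescribed.

\begin{thm}\label{thm.scale}
Let $J(z)<\infty$. For every positive sequence $\eps_n\to0$ there are graphons $Q_n$ such that $Z_{\eps_n}(Q_n)\to z$ and $\Upsilon(Q_n,W)\to J(z)$.
\end{thm}

The proof uses four lemmas. The first two give continuity with respect to the kernel and to the reference graphon.

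\begin{lem}\label{lem.stab}
Let $0<s_n\le1$, and let $Q_n,Q_n'$ be kernels bounded in $L^2$. Then $\rho(\nu_{s_n}(Q_n),\nu_{s_n}(Q_n'))\to0$ in each of the following cases:
\begin{itemize}
\item[(i)] $s_n^{2/p-1}\|Q_n-Q_n'\|_{(p)}\to0$ for some $p\in[1,\infty]$;
\item[(ii)] $s_n\to0$ and $\|Q_n-Q_n'-V^{\phi_n}\|_2\to0$ for a fixed kernel $V$ and some $\phi_n\in S$.
\end{itemize}
If (i) holds with $p\ge2$, then $d_{s_n}(Q_n,Q_n')\to0$.
\end{lem}

\begin{lem}\label{lem.ref}
Let $Q_n,W_n,W_n'$ be graphons such that $\Upsilon(Q_n,W_n)$ is bounded and $\|W_n-W_n'\|_2\to0$. Then there are graphons $Q_n'$ with
\[
\|Q_n'-Q_n\|_2\to0,\qquad\Upsilon(Q_n',W_n')\le\Upsilon(Q_n,W_n)+o(1).
\]
Moreover, $Q_n'$ is constant on every set on which $Q_n,W_n,W_n'$ are constant.
\end{lem}

The third lemma separates a graphon into a step function and an oscillating part. The fourth rescales the oscillating part.

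\begin{lem}\label{lem.sep}
Let $Q_k,V\in\cW_0$, with $\dc(Q_k,V)\to0$ and $\Upsilon(Q_k,W)$ bounded. There are $\phi_k\in S$, graphons $Q_k'$, and partitions $\cP_k$ whose classes have diameters tending uniformly to zero, with the following properties. Put
\[
W_k=\Pi_kW\Pi_k,\qquad U_k=\Pi_kQ_k'\Pi_k,\qquad B_k=Q_k'-U_k .
\]
Then $\Upsilon(Q_k',W_k)\le\Upsilon(Q_k,W)+o(1)$ and
\[
\|W_k-W\|_2+\|Q_k'-Q_k\|_2+\|U_k-V^{\phi_k}\|_2+\|B_k\Pi_k\|_2\to0 .
\]
\end{lem}

\begin{lem}\label{lem.plane}
Let $\cP$ be a partition and $q$ a prime. There is a measure-preserving map $\Phi$ of $[0,1]^2$ that commutes with the exchange of coordinates and maps each block into itself, and there are $q^2+q$ isometries $T_\ell:\ker\Pi\to L^2[0,1]$ with mutually orthogonal ranges, such that:
\begin{itemize}
\item[(i)] $\int_A(T_\ell f)^2=\int_Af^2$ for all $A\in\cP$ and $f\in\ker\Pi$;
\item[(ii)] for every kernel $B$, with $B^0=(1-\Pi)B(1-\Pi)$,
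\[
\Big\|B\circ\Phi-\frac1q\sum_\ell T_\ell B^0T_\ell^*\Big\|_2\le2\|B\Pi\|_2+q^{-1/2}\|B\|_2 .
\]
\end{itemize}
\end{lem}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm.scale}]
Write $z=(\widehat P_V,\nu)$. Take $Q_k,s_k$ as in \eqref{J} with $\Upsilon(Q_k,W)\to J(z)$, and apply Lemma~\ref{lem.sep}. By Lemma~\ref{lem.stab}, both $\nu_{s_k}(B_k)$ and $\nu_{s_k}(B_k^0)$ converge to $\nu$.

Let $k=k(n)\to\infty$ so slowly that $s_k/\eps_n\to\infty$. By the prime number theorem there are primes $q=q(n)\sim s_k/\eps_n$. Apply Lemma~\ref{lem.plane} to $\cP_k$ and $q$, and set
\[
\widetilde Q_n=Q_k'\circ\Phi=U_k+B_k\circ\Phi,\qquad C_n=\frac1q\sum_\ell T_\ell B_k^0T_\ell^* .
\]
Then $\widetilde Q_n$ is a graphon and $\|\widetilde Q_n-V^{\phi_k}-C_n\|_2\to0$. Since $W_k\circ\Phi=W_k$, we have $\Upsilon(\widetilde Q_n,W_k)=\Upsilon(Q_k',W_k)\le J(z)+o(1)$.

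Each eigenpair $(\lambda,f)$ of $B_k^0$ with $\lambda\neq0$ gives $q^2+q$ eigenpairs $(\lambda/q,T_\ell f)$ of $C_n$, and these account for all its nonzero eigenvalues. Hence $\|C_n\|_{(\infty)}\to0$, so $\dc(\widetilde Q_n,V)\to0$. Moreover,
\[
\nu_{s_k/q}(C_n)(A\times\cdot)=(1+1/q)\,\nu_{s_k}(B_k^0)(A\times\cdot),\qquad A\in\cP_k .
\]
The classes shrink and $s_k/q\sim\eps_n$, so $\nu_{\eps_n}(C_n)\to\nu$. By Lemma~\ref{lem.stab}(ii), $\nu_{\eps_n}(\widetilde Q_n)\to\nu$.

Finally, Lemma~\ref{lem.ref} replaces $W_k$ by $W$ at the price of an $o(1)$ change of $\widetilde Q_n$ in $L^2$, which does not affect the limit $z$. The resulting graphons have cost at most $J(z)+o(1)$. Their cost is at least $J(z)-o(1)$ by \eqref{J}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.stab}]
Omit the index $n$. Fix a test function $\varphi\otimes g$ and put $G(t)=t^2g(t)$. Its integral against $\nu_s(Q)$ is $s^2\tr(\varphi\,G(Q/s))$, where $\varphi$ acts by multiplication. The operator $D=G(Q/s)-G(Q'/s)$ has rank $O(s^{-2})$, because $G$ vanishes near $0$ and the kernels are bounded in $L^2$. Fourier inversion and Duhamel's bound $\|e^{i\xi Q}-e^{i\xi Q'}\|_{(p)}\le|\xi|\,\|Q-Q'\|_{(p)}$ give $\|D\|_{(p)}\le Cs^{-1}\|Q-Q'\|_{(p)}$. By H\"older's inequality,
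\[
s^2\|D\|_{(1)}\le C's^{2/p-1}\|Q-Q'\|_{(p)} .
\]
This proves case (i). For $p\ge2$, the quantity $s^{2/p-1}\|Q-Q'\|_{(p)}$ also bounds the other two terms of $d_s$, by \eqref{mirsky}, \eqref{cut}, and H\"older's inequality.

In case (ii), let $V_n$ be the part of the spectral expansion of $V^{\phi_n}$ corresponding to its $\lfloor1/s_n\rfloor$ largest singular values. Then $\|V^{\phi_n}-V_n\|_2\to0$ and $s_n\|V_n\|_{(1)}\le s_n^{1/2}\|V\|_2$. Apply (i) with $p=2$ and then with $p=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.ref}]
Choose $\eta=\eta_n\downarrow0$ with $\|W_n-W_n'\|_2=o(\eta^2)$, and let
\[
E=\{W_n'\ge(1-\eta)W_n,\quad1-W_n'\ge(1-\eta)(1-W_n)\}.
\]
Put $Q_n'=Q_n$ on $E$ and $Q_n'=W_n'$ elsewhere. Then $R(Q_n',W_n')\le R(Q_n,W_n)-\log(1-\eta)$ everywhere.

The set $\{|W_n-W_n'|>\eta^2\}$ has measure $o(1)$. At a point outside this set and outside $E$, either $W_n<\eta$ or $W_n>1-\eta$. The bound $R(a,b)\ge a\log(1/b)-\log2$, and its analogue for $1-a,1-b$, show that at such a point
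\[
|Q_n-Q_n'|\le2\eta+\frac{R(Q_n,W_n)+\log2}{\log(1/\eta)} .
\]
Thus $Q_n-Q_n'\to0$ in $L^1$, and by boundedness in $L^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.sep}]
By \eqref{cut}, there are $\phi_k\in S$ with $e_k=\|Q_k-V^{\phi_k}\|_{(\infty)}\to0$. Choose integers $r_k\to\infty$ with $r_ke_k\to0$. Let $\cP_k$ be the common refinement of the partition into $r_k$ equal intervals and its preimage under $\phi_k$, ignoring null sets. Then $W_k-W$ and $\Pi_kV^{\phi_k}\Pi_k-V^{\phi_k}$ tend to zero in $L^2$. Take $Q_k'$ from Lemma~\ref{lem.ref}.

Since $\Pi_k$ has rank at most $r_k^2$, we have $\|(Q_k-V^{\phi_k})\Pi_k\|_2\le r_ke_k\to0$. It follows that both $Q_k'\Pi_k$ and $U_k$ equal $V^{\phi_k}+o(1)$ in $L^2$. Their difference is $B_k\Pi_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.plane}]
Regard each class $A$ as an atomless probability space. Define on it independent random variables $z$ and $\xi_\ell$, where $z$ is uniform in $\F_q^2$, each $\xi_\ell$ is uniform in $A$, and $\ell$ runs over the $q^2+q$ affine lines of $\F_q^2$. Set
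\[
\Phi(x,y)=(\xi_\ell(x),\xi_\ell(y)),\qquad\ell\text{ the line through $z(x)$ and $z(y)$}.
\]
If $z(x)=z(y)$, use the horizontal line through this point. By independence, $\Phi$ preserves the measure on each block.

Put $T_\ell f=\sqrt q\,\1_{\{z\in\ell\}}\,f\circ\xi_\ell$. Since $z\in\ell$ with probability $1/q$, (i) holds. Functions in $\ker\Pi$ have mean zero on every class, so independence makes the ranges orthogonal. The kernel of $q^{-1}\sum_\ell T_\ell B^0T_\ell^*$ is
\[
\sum_{\ell\ni z(x),z(y)}B^0(\xi_\ell(x),\xi_\ell(y)).
\]
It differs from $B^0\circ\Phi$ only on the set $\{z(x)=z(y)\}$, which occupies a fraction $q^{-2}$ of each block. There, conditionally on $z(x)$, the difference is a sum of $q$ independent centered terms. Its squared norm is therefore $q^{-1}\|B^0\|_2^2$. To finish, note that $\|(B-B^0)\circ\Phi\|_2=\|B-B^0\|_2\le2\|B\Pi\|_2$.
\end{proof}

\section{Large deviations}\label{sec.ldp}

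We first recall the LDP of \cite{GM}, then extend it to intermediate scales and compute the rate function. Throughout, an LDP with rate function $J$ means that
\[
-\inf_{F^\circ}J\le\liminf_{n\to\infty}\frac2{n^2}\log\P(F)\le\limsup_{n\to\infty}\frac2{n^2}\log\P(F)\le-\inf_{\overline F}J
\]
for Borel sets $F$, where $\P(F)$ is the probability that the $n$th variable lies in $F$.

\subsection{The LDP for spectral measures}

Theorem 4.2 of \cite{GM} states that $\widehat P_{W^n}$ satisfies the LDP whose rate at $\widehat P_V$ is $I_0(V)=\inf\{\Upsilon(V',W):\dc(V',V)=0\}$.\footnote{In \cite{GM}, $\Upsilon$ carries a factor $1/2$. That normalization corresponds to the speed $n^2$.} As in \cite{DS}, we use the lower semicontinuous envelope
\[
I(V)=\inf\Big\{\liminf_{k\to\infty}\Upsilon(V_k,W):\ V_k\in\cW_0,\ \dc(V_k,V)\to0\Big\}.
\]
It equals $I_0$ if $\log W$ and $\log(1-W)$ are integrable \cite[Theorem 2.3]{Mar}. None of these LDPs is used in our proofs.

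\begin{rem}\label{rem.lsc}
For general $W$ the envelope is needed. Let $W=\frac12\1_{\{x+y\le1\}}$ and $V_k=W\cdot(1+\frac12r_k(x)r_k(y))$, where $r_k$ are the Rademacher functions. The costs $\Upsilon(V_k,W)$ are bounded, and $V_k$ converges in $\dc$ to the graphon $V((x,a),(y,b))=W(x,y)(1+ab/2)$ on $[0,1]\times\{\pm1\}$. Thus $I(V)<\infty$. An equivalent graphon $V'$ of finite cost would have the same support as $W$, since both supports have measure $1/2$. Couple the underlying spaces so that $V'=V$ almost everywhere. Comparing degrees in the supports shows that the coupling preserves $x$. Then $ab$ is a function of $(x,y)$ on $\{x+y\le1\}$, which is false. Hence $I_0(V)=\infty$.
\end{rem}

\subsection{The LDP at intermediate scales}

Recall that $\nu_n=\nu_{\eps_n}(W^n)$, see \eqref{nun}.

\begin{thm}\label{thm.main}
Let $W$ be any graphon and let $\eps_n$ satisfy \eqref{scale}. Then $(\widehat P_{W^n},\nu_n)$ satisfies the LDP on $\widehat\cM\times\cN$ with speed $n^2/2$ and the good rate function $J$ of \eqref{J}. This function does not depend on $(\eps_n)$, and $\min_\nu J(\widehat P_V,\nu)=I(V)$.
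\end{thm}

The probabilistic part of the proof is contained in the following lemma. It also holds along subsequences.

\begin{lem}\label{lem.mf}
Assume \eqref{scale}.
\begin{itemize}
\item[(i)] Let $\cE_n\subset\cW_0$ be such that $c_n=-\frac2{n^2}\log\P(W^n\in\cE_n)$ is bounded. Then there are $G_n\in\cE_n$ and $Q_n\in\cW_0$ with $d_{\eps_n}(G_n,Q_n)\to0$ and $\Upsilon(Q_n,W)\le c_n+o(1)$.
\item[(ii)] If $Q_n\in\cW_0$ and $\Upsilon(Q_n,W)$ is bounded, then for every $\delta>0$,
\[
\frac2{n^2}\log\P\big(d_{\eps_n}(W^n,Q_n)<\delta\big)\ge-\Upsilon(Q_n,W)-o(1).
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The state space is compact, so $J$ is good. Compactness of $\cN$ also gives the formula for $\min_\nu J$.

Let $F$ be closed, and suppose that $\frac2{n^2}\log\P(Z_{\eps_n}(W^n)\in F)\to-c>-\infty$ along a subsequence. Apply Lemma~\ref{lem.mf}(i) to these events. Along a further subsequence, $Z_{\eps_n}(G_n)$ and $Z_{\eps_n}(Q_n)$ converge to the same point $z\in F$. By \eqref{J}, $J(z)\le c$. This is the upper bound.

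If $z$ belongs to an open set and $J(z)<\infty$, take $Q_n$ from Theorem~\ref{thm.scale}. Lemma~\ref{lem.mf}(ii), with $\delta$ small, gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.mf}]
Write $\eps=\eps_n$ and choose $\eta=\eta_n$ with $n^{-1/2}\ll\eta\ll\eps$. For a graphon $Q$, let $L(Q)$ be the part of its spectral expansion with $|\lambda_j|>\eta$. Its rank is at most $r=\lfloor\eta^{-2}\rfloor=o(n)$. The graphons $\overline W_n=\E W^n$ converge to $W$ in $L^2$.

(i) In an orthonormal basis of step functions, $L(W^n)$ is a matrix $XY^T$. Here $X,Y\in\R^{n\times r}$, the operator norm of $X$ is at most $1$, and the Frobenius norm of $Y$ is at most $1$. Each of these two unit balls has a $\tau$-net of at most $(3/\tau)^{nr}$ points. For $\tau=r/n$, this number is $e^{o(n^2)}$. Hence there is a set $\mathcal C\subset\cE_n$ of realizations such that
\[
\P(W^n\in\mathcal C)\ge e^{-o(n^2)}\P(W^n\in\cE_n),\qquad\|L(G)-L(G')\|_2\le4\tau\quad(G,G'\in\mathcal C).
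\]
Take any $G_n\in\mathcal C$ and put $Q=\E(W^n\mid W^n\in\mathcal C)$. By convexity of norms, $Q-G_n$ is the sum of a kernel with $L^2$ norm at most $4\tau$ and a kernel with operator norm at most $2\eta$. By Lemma~\ref{lem.stab}, $d_\eps(Q,G_n)\to0$.

The relative entropy of the conditional law with respect to the original one is $-\log\P(W^n\in\mathcal C)$. Since the edges are independent, it is at least the sum of the relative entropies of the marginals, which is $\frac{n^2}2\Upsilon(Q,\overline W_n)$. Lemma~\ref{lem.ref} now replaces $\overline W_n$ by $W$.

(ii) We first approximate $Q=Q_n$ by a step function, using a sampling argument in the spirit of \cite{KG}. Let $x_1<\dots<x_n$ be an ordered sample of independent uniform points. For a kernel $F$, let $F^\#$ equal $F(x_i,x_j)$ on the $(i,j)$th cell for $i\ne j$, and $0$ on the diagonal cells. We claim that
\begin{equation}\label{sample}
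d_\eps(Q^\#,Q)\to0\quad\text{in probability}.
\end{equation}
The sampling lemma \cite[Lemma 10.16]{Lov} gives $\dc(Q^\#,Q)=O((\log n)^{-1/2})$ with probability tending to one, uniformly in $Q$. It remains to treat the other two terms of $d_\eps$.

Write $L=L(Q)=\sum_{j\le b}\lambda_jf_j\otimes f_j$ and $M=Q-L$. By Bessel's inequality, the sum of $\lambda_j^2f_j(x)^2$ over all eigenvalues is at most $\int Q(x,y)^2dy\le1$. Consequently, almost everywhere,
\[
\sum_{j\le b}f_j(x)^2\le\eta^{-2},\qquad|L|\le\eta^{-1},\qquad|M|\le2\eta^{-1},\qquad\int M(x,y)^2dy\le1,
\]
and the bound on $L$ also holds on the diagonal. Expand the trace of $(M^\#)^4$ over closed walks with four, three, or two distinct vertices. This gives
\[
\E\|M^\#\|_{(4)}^4\le\|M\|_{(4)}^4+\frac2n+\frac4{n^2\eta^2}=O(\eta^2).
\]
By Lemma~\ref{lem.stab} with $p=4$ and $p=\infty$, we may replace $Q^\#$ by $L^\#$ and $Q$ by $L$.

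Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_b)$, and let $\Psi:\R^b\to L^2[0,1]$ send $e_j$ to the step function with values $f_j(x_1),\dots,f_j(x_n)$. The kernels $L^\#$ and $\Psi D\Psi^*$ differ only on the diagonal cells, so their $L^2$ distance is at most $(\eta\sqrt n)^{-1}$. The Gram matrix $\Gamma=\Psi^*\Psi$ is an average of $n$ independent matrices with mean the identity. Thus $e=\|(\Gamma-1)D\|_2$ satisfies
\[
\E e^2\le\frac1n\int\sum_{j\le b}f_j^2\,\sum_{j\le b}\lambda_j^2f_j^2\le\frac1{n\eta^2}\to0 .
\]
Write $\Psi=O(1+N)$, where $O$ is an isometry and $N=\Gamma^{1/2}-1$. Both $|\sqrt t-1|$ and $(\sqrt t-1)^2$ are at most $|t-1|$. Hence $\|ND\|_2\le e$ and $\|NDN\|_2^2=\tr(N^2DN^2D)\le\|N^2D\|_2^2\le e^2$. It follows that
\[
\|\Psi D\Psi^*-ODO^*\|_2\le3e,\qquad\sum_j\lambda_j^2\|\Psi e_j-Oe_j\|_2^2\le e^2 .
\]
The operator $ODO^*$ has the same nonzero eigenvalues as $L$, with eigenfunctions $Oe_j$. For a test function $\varphi\otimes g$, put $u=\sum_{j\le b}\lambda_j^2g(\lambda_j/\eps)f_j^2$, so that $|u|\le\sup|g|$. Since $\max_i|x_i-i/n|\to0$ in probability,
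\[
\int\varphi\otimes g\,d\nu_\eps(ODO^*)=\frac1n\sum_i\varphi(x_i)u(x_i)+o(1)=\int\varphi u+o(1)
\]
in probability, the last step by Chebyshev's inequality. The last integral is $\int\varphi\otimes g\,d\nu_\eps(L)$. This proves \eqref{sample}.

Next, $\|W^\#-W\|_2\to0$ in probability. This is clear for continuous $W$, and extends to all $W$ because $\E\|F^\#\|_2^2\le\|F\|_2^2$. Also $\E\Upsilon(Q^\#,W^\#)\le\Upsilon(Q,W)$. Since $\Upsilon\ge0$, we can fix samples for which both convergences hold and $\Upsilon(Q^\#,W^\#)\le\Upsilon(Q,W)+o(1)$. Lemma~\ref{lem.ref} then gives graphons $H_n$, constant on the cells, with
\[
d_\eps(H_n,Q)\to0,\qquad\Upsilon(H_n,\overline W_n)\le\Upsilon(Q,W)+o(1).
\]
In particular, $H_n$ vanishes on the diagonal cells.

Let $\widetilde\P$ be the law of the graph with independent edges of probabilities given by $H_n$. A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, and bounded by $1$ has norm $O(\sqrt n)$ with probability tending to one \cite[\S4.4]{Ver}. Thus $\|W^n-H_n\|_{(\infty)}=o(\eps)$ in $\widetilde\P$-probability. By Lemma~\ref{lem.stab}, the event $\cE$ in (ii) has $\widetilde\P(\cE)\to1$. The entropy inequality
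\[
\widetilde\P(\cE)\log\frac1{\P(\cE)}\le\frac{n^2}2\Upsilon(H_n,\overline W_n)+\log2
\]
completes the proof.
\end{proof}

\subsection{The rate function}

Let $\mu_n=\mu_{\eps_n}(W^n)$. By the Contraction Principle \cite[Theorem 4.2.1]{DZ}, the pair $(\widehat P_{W^n},\mu_n)$ satisfies the LDP with a rate function $J_1$. As $\cN$ is compact, $J_1$ is given by \eqref{J} with $\mu_s$ in place of $\nu_s$. Let $\bar\mu_n$ be the image of $\mu_n$ under $t\mapsto|t|$.

For $V\in\cW_0$ and $0\le m\le\int V(1-V)$, define
\begin{equation}\label{Delta}
\Delta(V,m)=\int\big(h(V)-h(\vartheta)\big)_+,\qquad\int\big(V(1-V)-\vartheta(1-\vartheta)\big)_+=m,
\end{equation}
where the second equation determines $\vartheta\in[0,1/2]$. The solution is unique for $m>0$, and $\Delta(V,0)=0$. For $m>\int V(1-V)$ put $\Delta(V,m)=\infty$. Formula \eqref{Delta} has the form of reverse water-filling in rate distortion theory \cite[Chapter 10]{CT}.

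\begin{thm}\label{thm.water}
Let $W$ be any graphon and assume \eqref{scale}. Then
\[
J_1(\widehat P_V,\mu)\ge I(V)+\Delta(V,\|\mu\|),
\]
with equality if $\mu$ is invariant under $t\mapsto-t$. Consequently, $(\widehat P_{W^n},\bar\mu_n)$ satisfies the LDP with speed $n^2/2$ and rate function $I(V)+\Delta(V,\|\bar\mu\|)$.
\end{thm}

For singular values there is no need to single out a scale.

\begin{thm}\label{thm.all}
Let $W,V\in\cW_0$, and let $k_n\to\infty$ with $k_n=o(n)$. Let $t_1^n\ge\dots\ge t_{k_n}^n\ge0$ satisfy $t_j^n\to\sigma_j(V)$ for every $j$ and $\sum_j(t_j^n)^2\to\|V\|_2^2+m$, where $m<\infty$. Then
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\frac2{n^2}\log\P\Big(\dc(W^n,V)<\delta,\ \sum_{j\le k_n}\big(\sigma_j(W^n)-t_j^n\big)^2<\delta\Big)=-I(V)-\Delta(V,m),
\]
and the same is true with $\liminf$ in place of $\limsup$.
\end{thm}

Both theorems follow from an entropy bound and a matching construction.

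\begin{lem}\label{lem.bound}
Let $Q_k,V\in\cW_0$ and $m\ge0$. If $\dc(Q_k,V)\to0$ and $\liminf\|Q_k\|_2^2\ge\|V\|_2^2+m$, then $\liminf\Upsilon(Q_k,W)\ge I(V)+\Delta(V,m)$.
\end{lem}

\begin{lem}\label{lem.build}
Let $I(V)+\Delta(V,m)<\infty$. For each $n$, let $(y_j^n)_j$ be a finite family of positive numbers, such that $\max_jy_j^n\to0$ and $2\sum_j(y_j^n)^2\to m$. Then there are graphons $Q_n$, kernels $U_n,C_n$, and $\phi_n\in S$ with
\[
\limsup\Upsilon(Q_n,W)\le I(V)+\Delta(V,m),\qquad\|Q_n-U_n-C_n\|_2+\|U_n-V^{\phi_n}\|_2\to0,
\]
such that $U_nC_n=0$ and the nonzero eigenvalues of $C_n$ are the numbers $\pm y_j^n$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.water}]
Let $\dc(Q_k,V)\to0$, $s_k\to0$, and $\mu_{s_k}(Q_k)\to\mu$. By \eqref{mirsky} and \eqref{cut}, $\sigma_j(Q_k)\to\sigma_j(V)$ for every $j$. Singular values with a positive limit eventually exceed every fixed multiple of $s_k$. Therefore $\liminf\|Q_k\|_2^2\ge\|V\|_2^2+\|\mu\|$, and Lemma~\ref{lem.bound} gives the inequality.

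Let $\mu$ be symmetric, with $I(V)+\Delta(V,\|\mu\|)<\infty$. Approximate it weakly by finitely supported symmetric measures. For each pair of atoms $\pm t$ of weight $w$ each, take $\lfloor w/(st)^2\rfloor$ copies of $y=st$. If $s=s_n\to0$ fast enough, these families satisfy the assumptions of Lemma~\ref{lem.build} with $m=\|\mu\|$, and $\mu_{s_n}(C_n)\to\mu$. Then $\dc(Q_n,V)\to0$, and $\mu_{s_n}(Q_n)\to\mu$ by Lemma~\ref{lem.stab}(ii). This proves the equality. The last assertion follows by contraction, since every $\bar\mu$ is the image of a symmetric measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.all}]
The sequence $\eps_n=k_n^{-1/2}$ satisfies \eqref{scale}. Suppose that the limit with $\limsup$ equals $-c>-\infty$. It is attained along some $n\to\infty$ and $\delta\to0$. Lemma~\ref{lem.mf}(i) gives graphons that satisfy the assumptions of Lemma~\ref{lem.bound} and have cost at most $c+o(1)$. Hence $c\ge I(V)+\Delta(V,m)$.

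For the lower bound, assume $I(V)+\Delta(V,m)<\infty$ and put $t_j^n=0$ for $j>k_n$. Choose $N=N_n\to\infty$ so slowly that $(t_1^n,\dots,t_N^n,0,\dots)\to\sigma(V)$ in $\ell^2$. The tail $(t_j^n)_{j>N}$ has squared norm tending to $m$, and $t_{N+1}^n\to0$. Put $y_j=t_{N+2j}^n$. By monotonicity, the sequence $(y_1,y_1,y_2,y_2,\dots)$ is within $t_{N+1}^n$ of the tail in $\ell^2$.

Apply Lemma~\ref{lem.build} to the nonzero $y_j$. The nonzero singular values of $U_n+C_n$ are those of $U_n$ together with those of $C_n$. Decreasing rearrangement does not increase $\ell^2$ distances, so \eqref{mirsky} gives $\|\sigma(Q_n)-t^n\|_{\ell^2}\to0$. Also $\dc(Q_n,V)\to0$. Lemma~\ref{lem.mf}(ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.bound}]
Passing to a subsequence, assume that the costs converge to a finite limit, and apply Lemma~\ref{lem.sep}. By Lemma~\ref{lem.ref}, $\liminf\Upsilon(U_k,W_k)\ge I(V)$. In view of \eqref{pyth}, it suffices to show that
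\begin{equation}\label{gap}
\liminf\int\big(h(U_k)-h(Q_k')\big)\ge\Delta(V,m).
\end{equation}
Note that $\liminf\|B_k\|_2^2\ge m$, because $\|B_k\|_2^2=\|Q_k'\|_2^2-\|U_k\|_2^2$.

The Taylor series of $h$ at $1/2$ shows that $h(a)=\psi(a(1-a))$, where
\begin{equation}\label{psi}
\psi(d)=\log2-\sum_{j\ge1}\frac{(1-4d)^j}{2j(2j-1)},\qquad0\le d\le1/4 .
\end{equation}
This function is increasing and concave, with $\psi(0)=0$ and $\psi'(0+)=\infty$. Fix $b\in(0,1/4]$. For $0\le d\le u\le1/4$, concavity gives
\[
\psi(u)-\psi(d)\ge\big(\psi(u)-\psi(b)\big)_++\psi'(b)\big[u-d-(u-b)_+\big].
\]
On each block take $u=U_k(1-U_k)$, and let $d$ be the mean of $Q_k'(1-Q_k')$. Then $u-d$ is the mean of $B_k^2$. By Jensen's inequality, the mean of $h(Q_k')$ is at most $\psi(d)$. Summing over the blocks, we bound the left side of \eqref{gap} from below by
\[
\int\big(h(V)-\psi(b)\big)_++\psi'(b)\Big[m-\int\big(V(1-V)-b\big)_+\Big].
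\]
If $m<\int V(1-V)$, take $b=\vartheta(1-\vartheta)$. Otherwise let $b\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.build}]
Apply Lemma~\ref{lem.sep} to a sequence realizing $I(V)$. By \eqref{pyth}, $\Upsilon(U_k,W_k)\le I(V)+o(1)$. If $m=0$, take any $C_n$ on $\ker\Pi_n$ with the required eigenvalues, and obtain $Q_n$ from $U_n$ by Lemma~\ref{lem.ref}. Assume now that $m>0$, and let $\vartheta$ be as in \eqref{Delta}.

Let $A_1,A_2,\dots$ be the classes of $\cP_k$. Call a pair $a<c$ \emph{active} if the value $u$ of $U_k$ on $A_a\times A_c$ lies in $(\vartheta,1-\vartheta)$. For such a pair, let $X^{ac}$ be the centered random variable with $u+X^{ac}\in\{\vartheta,1-\vartheta\}$. Its variance is $u(1-u)-\vartheta(1-\vartheta)$. Put $e_{ac}=|A_a||A_c|\operatorname{Var}X^{ac}$. The total measure of the diagonal blocks tends to zero, so $2\sum e_{ac}\to m$ as $k\to\infty$.

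Let $k=k(n)\to\infty$ slowly. Since $\max_jy_j^n\to0$, the indices $j$ can be split into groups $N_{ac}$, one for each active pair, so that uniformly
\[
\sum_{j\in N_{ac}}(y_j^n)^2=(1+o(1))e_{ac},\qquad\pi_j:=\frac{(y_j^n)^2}{\sum_{i\in N_{ac}}(y_i^n)^2}\to0\quad(j\in N_{ac}).
\]
For each active pair, define on $A_a$ copies $X_j$ of $X^{ac}$, indexed by $j\in N_{ac}$. Define on $A_c$ a random index $\kappa\in N_{ac}$ with law $(\pi_j)$ and a uniform sign $\zeta$. All variables defined on the same class are taken to be independent. Put
\[
B(x,y)=B(y,x)=X_{\kappa(y)}(x),\qquad(x,y)\in A_a\times A_c,
\]
and $B=0$ on the remaining blocks. Then $U_k+B$ is a graphon with block means $U_k$. By \eqref{pyth},
\[
\Upsilon(U_k+B,W_k)\le\Upsilon(U_k,W_k)+\int\big(h(U_k)-h(\vartheta)\big)_+\le I(V)+\Delta(V,m)+o(1).
\]

The variables $Y_j=\pi_j^{-1/2}(\1_{\{\kappa=j\}}-\pi_j)+\pi_j^{1/2}\zeta$ on $A_c$ are centered and orthonormal. On $A_a\times A_c$,
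\[
B(x,y)=\sum_j\sqrt{\pi_j}\,X_j(x)Y_j(y)+(1-\zeta(y))\sum_j\pi_jX_j(x).
\]
The last term has squared norm $2e_{ac}\sum_j\pi_j^2=o(e_{ac})$. Let $v_j,w_j$ be $X_j,Y_j$ extended by zero and normalized in $L^2[0,1]$. By independence, all these functions together form an orthonormal system in $\ker\Pi_k$. The coefficient of $v_j\otimes w_j$ in the first sum is $\sqrt{\pi_je_{ac}}=(1+o(1))y_j^n$. Thus $B$ is within $o(1)$ in $L^2$ of
\[
C_n=\sum_jy_j^n(v_j\otimes w_j+w_j\otimes v_j).
\]
This kernel has the required spectrum, and $U_kC_n=0$. Obtain $Q_n$ from $U_k+B$ by Lemma~\ref{lem.ref}.
\end{proof}

\section{Examples}\label{sec.ex}

Theorem~\ref{thm.water} does not determine the cost of asymmetric measures $\mu$. The following two examples show opposite behavior. For $p\in(0,1)$ and $0\le m\le1/4$, put
\[
\Lambda_p(m)=\min_{v(1-v)\ge m}\Big\{R(v,p)+h(v)-\psi\big(v(1-v)-m\big)\Big\},
\]
with $\psi$ from \eqref{psi}, and put $\Lambda_p(m)=\infty$ for $m>1/4$. For instance, $\Lambda_{1/2}(m)=\log2-h(\frac12+\sqrt m)$ for $m\le1/4$.

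\subsection{Erd\H os--R\'enyi graphs}

Here the signs of the eigenvalues have no effect on the cost.

\begin{thm}\label{thm.er}
Let $W\equiv p\in(0,1)$ and assume \eqref{scale}. Then $\mu_n$ satisfies the LDP with speed $n^2/2$ and rate function $\Lambda_p(\|\mu\|)$.
\end{thm}

We need kernels with prescribed values and a prescribed, possibly one-sided, spectrum. The Gauss sums below are familiar from Kerdock-type constructions of line systems, cf.\ \cite{CCKS}.

\begin{lem}\label{lem.flat}
Let $X$ be a centered random variable with finitely many values and variance $m>0$, and let $\mu$ be a measure on $\dot\R$ of mass $m$. There are $s_k\to0$ and kernels $B_k$ with values in the range of $X$, such that the distribution of $B_k$ converges to that of $X$ and $\mu_{s_k}(B_k)\to\mu$.
\end{lem}

\begin{proof}
We may work on products of probability spaces and pull back to $[0,1]$ at the end. Let $\A$ be a finite vector space over $\F_2$. We first construct symmetric $\A$-valued kernels $\gamma_\theta$ such that, for each nontrivial character $\chi$ of $\A$,
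\begin{equation}\label{flat}
\|\chi\circ\gamma_\theta-\theta\,\Pi_{\chi,\theta}\|_2\to0\qquad(\theta\to0,\ \theta\neq0),
\end{equation}
where $\Pi_{\chi,\theta}$ are orthogonal projections. Adding two $\A$-valued kernels on the product space tensors their images under $\chi$. It therefore multiplies the parameters in \eqref{flat}.

Let $\zeta:[0,1]\to\A$ be uniformly distributed and $\gamma(x,y)=\zeta(x)+\zeta(y)$. Then $\chi\circ\gamma$ is a rank-one projection that annihilates constants. For $\theta>0$, apply Lemma~\ref{lem.plane} with the trivial partition and a prime $q\sim1/\theta$. The kernel $\gamma_\theta=\gamma\circ\Phi$ satisfies \eqref{flat}.

For negative parameters, let $w$ be a large power of $2$ and $\pi:\F_w\to\A$ an additive surjection. For $b\in\F_{w^2}$ write $\bar b=b^w$. Given points $(a_1,b_1),(a_2,b_2)$ of $\F_w\times\F_{w^2}$, put $a=a_1+a_2$ and $b=b_1+b_2$. Define $\gamma'=\pi(b\bar b/a)$ if $a\ne0$, and $\gamma'=0$ otherwise. Let $\omega=\chi\circ\pi$. The functions
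\[
(a,b)\mapsto\omega(az\bar z+b\bar z+\bar bz),\qquad z\in\F_{w^2},
\]
are distinct characters. Let $\Pi$ be the projection onto their span. The norm $z\bar z$ takes every nonzero value in $\F_w$ exactly $w+1$ times. Completing the square, we find that for $a\neq0$ the kernel of $\Pi$ is
\[
\sum_z\omega(az\bar z+b\bar z+\bar bz)=\omega(b\bar b/a)\sum_z\omega(az\bar z)=-w\,\omega(b\bar b/a).
\]
Thus $\chi\circ\gamma'=-\Pi/w$ outside a set of measure $1/w$. Both kernels have norm $1$ and $|\chi\circ\gamma'|=1$, so their distance is at most $2w^{-1/2}$. For $\theta<0$, choose $w\to\infty$ with $w|\theta|\to0$, and let $\gamma_\theta$ be the sum of $\gamma'$ and $\gamma_{w|\theta|}$. This proves \eqref{flat}.

Now take $\A=\F_2^N$, and let the values of $f:\A\to\R$ be independent copies of $X$. Write $f=\sum_\chi c_\chi\chi$. By the law of large numbers and Hoeffding's inequality, we can fix realizations such that, as $N\to\infty$, the distribution of $f$ converges to that of $X$ and $\max_\chi|c_\chi|\to0$. Let $T$ be the set of nontrivial $\chi$ with $c_\chi\ne0$. Since $\sum_Tc_\chi^2\to m$, we can choose $t_\chi\ne0$ with $\sum_Tc_\chi^2\delta_{t_\chi}\to\mu$.

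Fix a large $N$. For small $\kappa>0$ put
\[
\theta_u=\kappa c_u/t_u\quad(u\in T),\qquad\Theta=\prod_{u\in T}\theta_u,\qquad s=|\Theta|.
\]
Let $\Xi$ be the sum, on the product space, of the $(\ker u)$-valued kernels $\gamma_{\theta_u}$ for $u\in T$, the $\A$-valued kernel $\gamma_{\kappa\operatorname{sgn}\Theta}$, and $\gamma$. The last summand makes $\Xi$ uniformly distributed on $\A$, so $f\circ\Xi$ has the distribution of $f$.

A character $\chi\in T$ is trivial on $\ker u$ exactly when $u=\chi$. In that case the corresponding tensor factor is the projection onto constants. Hence, in $L^2$ as $\kappa\to0$,
\[
c_\chi\,\chi\circ\Xi=c_\chi\,\kappa\operatorname{sgn}\Theta\;\frac{\Theta}{\theta_\chi}\,\Pi_\chi+o(1)=s\,t_\chi\Pi_\chi+o(1).
\]
The projections $\Pi_\chi$ have mutually orthogonal ranges, because their last tensor factors $\chi\circ\gamma$ do. Also $\|st_\chi\Pi_\chi\|_2\to|c_\chi|$. By Lemma~\ref{lem.stab}(ii), which disposes of the constant term of $f$, we get $\mu_s(f\circ\Xi)\to\sum_Tc_\chi^2\delta_{t_\chi}$. A diagonal choice of $N$ and $\kappa$ completes the proof.
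\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.er}]
By contraction and compactness, the rate at $\mu$ is the infimum of $\liminf\Upsilon(Q_k,p)$ over sequences with $s_k\to0$ and $\mu_{s_k}(Q_k)\to\mu$. Put $m=\|\mu\|$. For such a sequence we may assume that $v_k=\int Q_k$ converges. By Lemma~\ref{lem.stab}(ii), $\mu_{s_k}(Q_k-v_k)\to\mu$, so $\liminf\|Q_k-v_k\|_2^2\ge m$. By \eqref{pyth} and Jensen's inequality,
\begin{equation}\label{jensen}
\Upsilon(Q_k,p)\ge R(v_k,p)+h(v_k)-\psi\big(v_k(1-v_k)-\|Q_k-v_k\|_2^2\big).
\end{equation}
Thus the rate is at least $\Lambda_p(m)$.

For the converse, the case $m=0$ follows by taking $Q_k=p$. If $0<m\le1/4$, let $v$ be a minimizer in the definition of $\Lambda_p(m)$, and let $\vartheta(1-\vartheta)=v(1-v)-m$. Apply Lemma~\ref{lem.flat} to the centered variable $X$ with $v+X\in\{\vartheta,1-\vartheta\}$. The graphons $Q_k=v+B_k$ satisfy $\mu_{s_k}(Q_k)\to\mu$ and $\Upsilon(Q_k,p)\to\E R(v+X,p)=\Lambda_p(m)$.
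\end{proof}

\subsection{Bipartite graphs}

Let $W=p\1_E$, where $p,\alpha\in(0,1)$ and $E$ is the union of $[0,\alpha]\times(\alpha,1]$ and its transpose. Put $\beta=|E|=2\alpha(1-\alpha)$. A graphon of finite cost vanishes outside $E$, so its spectrum is symmetric. Hence $J_1(\widehat P_V,\mu)=\infty$ for asymmetric $\mu$, and the inequality in Theorem~\ref{thm.water} can be strict.

For symmetric $\mu$, the rate function of $\mu_n$ is
\[
\beta\,\Lambda_p(\|\mu\|/\beta).
\]
To see that the rate is at least this large, repeat the argument for \eqref{jensen} with averages over $E$, subtracting $v_k\1_E$ instead of $v_k$. For the opposite inequality, apply Theorem~\ref{thm.water} to $V=v\1_E$ and minimize over $v$, using $I(V)\le\beta R(v,p)$ and $\Delta(V,m)=\beta\Delta(v,m/\beta)$.

\section{Discussion}\label{sec.disc}

A network may have the typical graph limit, and therefore typical leading eigenvalues and eigenspaces, while a positive share of its Hilbert--Schmidt norm sits in many smaller eigenvalues far above the noise level. Such events matter when one decides how many spectral components of a network to retain. Their rate in Theorem~\ref{thm.all} is $\Delta(W,m)$. It depends on the total $m$, but not on the number or the sizes of the eigenvalues that carry it. The optimal construction modifies only the pairs of vertices whose edge probabilities are closest to $1/2$.

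The lower bound on the scale in \eqref{scale} is necessary. For $W\equiv1/2$ and $\eps_n=n^{-1/2}$, the semicircle law gives $\mu_n$ a nonzero limit, whereas $\Lambda_{1/2}(m)>0$ for $m>0$. Our results say nothing about large deviations at that scale. We have also not found a closed form of $J$ for general $W$ when the signs of the eigenvalues or the densities of the eigenfunctions are retained. In those cases the LDP holds with the variational rate function \eqref{J}.

\end{document}
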